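\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{\bf Semiparametric Estimation with Nonignorable Nonresponse: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sang and Morikawa (2018) study a logistic response model that is linear in the covariates and unspecified in the outcome. They state that their profile likelihood estimators are asymptotically normal at rate $\sqrt n$. We show that this statement is false, so it has no proof at full strength. Under its hypotheses no estimator is consistent in general, and adding identifiability does not restore the rate. Two integral equations must also be solvable. Assuming identifiability and smooth solutions of these equations, we prove asymptotic normality for a profile minimum distance estimator. The proof is short and needs no convergence rate for the nonparametric component. For the original estimator we prove a corrected statement only when the outcome takes finitely many values.
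\end{abstract}

\section{Introduction}

Nonresponse is nonignorable when the chance of responding depends on the value that may go unrecorded. The data then carry only indirect information about the response mechanism. A parameter that is easy to estimate from a complete sample may be impossible to estimate from the observed one.

Write $Y$ for the outcome, $X=(X_1,X_2)$ for fully observed covariates and $\delta$ for the indicator that $Y$ is observed. A common assumption is that $X_2$ is an instrument, related to $Y$ but absent from the response model \citep{wang}. \citet{riddles} combine a parametric response model with a parametric model for the respondents' outcomes. \citet{kimyu}, \citet{shaowang} and \citet{lee} leave the effect of $X_1$ on the log odds of response unspecified and take the effect of $Y$ to be linear.

\citet{sm} reverse these roles. An unknown function of $Y$, however, can be recovered only through an integral equation. \citet{dh} and \citet{miao} obtain identification from completeness conditions. Estimation at rate $\sqrt n$ also needs a solution of an adjoint equation, as \citet{st} show for instrumental regression and \citet{li} show for a nonparametric response model. The hypotheses of \citet{sm} contain neither kind of condition.

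We set out to simplify the proof of their main result, the two limit theorems in their Section~4. This cannot be done at full strength, because both are false (Theorem~\ref{thm:false}). We prove instead that two adjoint equations are necessary, outside a meagre set of parameters, for any estimator to attain the rate $\sqrt n$ (Theorem~\ref{thm:nec}). With identifiability and smooth solutions they are also sufficient (Theorems~\ref{thm:phi} and~\ref{thm:theta}). The core of the sufficiency proof is one central limit theorem, weak compactness and Pythagoras' theorem.

The ingredients have earlier sources. Our moment restriction is that of \citet{dh}, and our adjoint equations adapt the representer equation of \citet{li}. The criterion uses a continuum of moments \citep{cf} in the kernel form of \citet{zhang}. The closest estimators are those of \citet{fl} and \citet{gl} for partially linear instrumental regression. The use of a ridge penalty of order $1/n$ to make the bias of a functional negligible appears for ignorable missingness in \citet{hmz}. Our proof joins the weak compactness argument for Tikhonov regularization \citep{ekn} to the comparison with a linearized criterion used by \citet{pp}.

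Section~\ref{sec:setup} gives the model and the original claim. Section~\ref{sec:method} defines our estimator, and Section~\ref{sec:theory} states the counterexample and the corrected theorems. Section~\ref{sec:nec} treats necessity and gives two examples. Section~\ref{sec:disc} lists what is not proved. The proofs are in the Appendix.

\section{Setup}\label{sec:setup}

We observe $n$ independent copies $(x_i,\delta_i,\delta_iy_i)$ of $(X,\delta,\delta Y)$, where $X_1\in\R^d$ and $Y\in\R$. Sample averages are denoted by $\Pn$. With $\pi(z)=e^z/(1+e^z)$, the response model is
\begin{equation}\label{model}
\pi_0:=\pr(\delta=1\mid X,Y)=\pi\{X_1^T\phi_0+g_0(Y)\}.
\end{equation}
Put $b_0=e^{-g_0}$. The odds of nonresponse are $e^{-X_1^T\phi_0}b_0(Y)$, so
\begin{equation}\label{tilt}
E\{(1-\delta)F(X,Y)\}=E\{\delta e^{-X_1^T\phi_0}b_0(Y)F(X,Y)\}
\end{equation}
whenever either side exists. The target $\theta_0$ solves $E\{U(\theta;X,Y)\}=0$, and we write $U_0=U(\theta_0;X,Y)$. Given estimates of $\phi_0$ and $b_0$, the estimator $\hat\theta$ is a root of
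\begin{equation}\label{ipw}
\Psi_n(\theta)=\Pn\big[\delta\{1+e^{-X_1^T\hat\phi}\,\hat b(Y)\}\,U(\theta;X,Y)\big].
\end{equation}

\citet{sm} first fit a parametric model $f(y\mid x,\delta=1;\eta)$. For each nonrespondent they draw $M$ values $y^*_{ij}$ from the fit, with weights proportional to $e^{-g(y^*_{ij})}$. They update $(\phi,g)$ from the logistic profile likelihood of the completed sample, estimating $g$ locally with a kernel $K$ and bandwidth $h$. The weighting and the update are iterated to a fixed point, and $\hat b=e^{-\hat g}$ is used in \eqref{ipw}. Their hypotheses are these.
\begin{itemize}
\item[(\textbf{C1}):] Model \eqref{model} holds.
\item[(\textbf{C2}):] $K$ is a bounded second-order kernel supported in $[-1,1]$.
\item[(\textbf{C3}):] The score for $\eta$ is smooth, centred and square integrable, with nonsingular expected derivative.
\item[(\textbf{C4}):] The logistic regression of $\delta$ on $(X_1,Y)$, \emph{with complete data}, satisfies the conditions of \citet{sw}. These are recalled in Appendix~\ref{app:false}.
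\item[(\textbf{C5}):] $\pi_0$ is bounded away from zero, and $U$ is smooth, centred at $\theta_0$ and square integrable, with nonsingular expected derivative.
\end{itemize}
They claim that $\sqrt n(\hat\phi-\phi_0)$ has a centred normal limit under (C1)--(C4), and that $\sqrt n(\hat\theta-\theta_0)$ has one under (C1)--(C5).

\section{Proposed method}\label{sec:method}

We work with $b=e^{-g}$, in which the model is linear. For $\gamma=(\phi,b)$ define the observable residual
\[
\rho(\gamma)=\delta\,b(Y)-(1-\delta)e^{X_1^T\phi}.
\]
By \eqref{model}, $\rho_0=\rho(\gamma_0)$ satisfies $E(\rho_0\mid X,Y)=0$.

Let $\cH$ be the reproducing kernel Hilbert space of a bounded continuous kernel $k$ on the support of $Y$. Convergence in $\cH$ then implies uniform convergence. Let $\cG$ be a separable reproducing kernel Hilbert space of measurable functions of $x$, with kernel $\ell$. We require that $E\{\ell(X,X)\}<\infty$ and that $\cG$ be dense in the $L^2$ space of $X$; a Gaussian kernel qualifies. Write $k_y=k(\cdot,y)$ and $\ell_x=\ell(\cdot,x)$, and set
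\[
G_n(\gamma)=\Pn\{\rho(\gamma)\ell_X\}\in\cG,\qquad
L_n(\gamma)=n\|G_n(\gamma)\|^2+\|b\|^2 .
\]
The estimator $\hat\gamma=(\hat\phi,\hat b)$ is any measurable minimizer of $L_n$ over $\Phi\times\cH$, where $\Phi\subset\R^d$ is compact. It is computed by profiling. Let $\mathbf K$ and $\mathbf L$ have entries $\delta_i\delta_jk(y_i,y_j)$ and $\ell(x_i,x_j)$, and let $\mathbf m_\phi$ have entries $(1-\delta_i)e^{x_{i1}^T\phi}$.
\begin{itemize}
\item[]\textit{Step 1}: For fixed $\phi$ the criterion is a strictly convex quadratic in $b$. Its minimizer is $\hat b_\phi=\sum_i\delta_i\alpha_ik_{y_i}$, where $\alpha=(\mathbf{LK}+nI)^{-1}\mathbf L\mathbf m_\phi$.
\item[]\textit{Step 2}: Minimize $L_n(\phi,\hat b_\phi)=\mathbf m_\phi^T(\mathbf{LK}+nI)^{-1}\mathbf L\mathbf m_\phi$ over $\Phi$.
\end{itemize}
Then $\hat\theta$ is obtained from \eqref{ipw}. No outcome model or imputation is involved.

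\section{Asymptotic Theory}\label{sec:theory}

\subsection{The original conditions}

\begin{theorem}\label{thm:false}
Let $U=y-\theta$. There are laws $P_t$ of $(X,Y,\delta)$, $|t|\le1/2$, with the following properties.
\begin{itemize}
\item[(a)] Each satisfies (C1)--(C5), the model for respondents is correct, and $X_2$ is associated with $Y$ given $X_1$.
\item[(b)] The law of $(X,\delta,\delta Y)$ does not depend on $t$.
\item[(c)] The true values of $\phi$ and $\theta$ are strictly increasing in $t$.
\end{itemize}
Hence any estimator of $\phi$ or of $\theta$, randomized or not, is consistent for at most one $t$. The outcome can be taken discrete or continuous.
\end{theorem}

The proof is in Appendix~\ref{app:false}. The argument of \citet{sm} fails in two places. Step~2 of their Appendix~C inverts the observed-data information for $\phi$, although only the complete-data information is assumed positive. Their Appendix~D infers $\sup_y|\hat g-g_0|=o_p(n^{-1/2})$ from the smallness of one linear functional of $\hat g-g_0$, which does not follow.

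\subsection{Corrected conditions}

Consider the following equations for vector-valued functions $r$ and $q$ of $x$:
\begin{gather}
E\{r(X)\mid Y,\delta=0\}=0,\qquad E\{(1-\delta)r(X)X_1^T\}=I_d,\label{R1}\\
E\{U_0-q(X)\mid Y,\delta=0\}=0.\label{R2}
\end{gather}
For any function $f$ of $x$, put $\tilde f(x)=e^{-x_1^T\phi_0}f(x)$. Membership of $\cG$, inner products and projections are understood componentwise.
\begin{itemize}
\item[(\textbf{A1}):] Model \eqref{model} holds, $X_1$ is bounded, $\phi_0$ is interior to $\Phi$, and $b_0\in\cH$.
\item[(\textbf{A2}):] $\gamma_0$ is the only point of $\Phi\times\cH$ with $E\{\rho(\gamma)\mid X\}=0$.
\item[(\textbf{A3}):] Equation \eqref{R1} has a solution with $\tilde r\in\cG$.
\item[(\textbf{A4}):] Equation \eqref{R2} has a solution with $\tilde q\in\cG$.
\item[(\textbf{A5}):] $E(U_0)=0$ and $E|U_0|^2<\infty$. Near $\theta_0$, $U$ is continuously differentiable in $\theta$, with derivative dominated by an integrable function. The matrix $J=E\{\partial U(\theta_0;X,Y)/\partial\theta^T\}$ is nonsingular.
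\end{itemize}
Condition (A2) is identifiability. Adding $E[(1-\delta)\{U_0-q(X)\}X_1^T]\,r$ to $q$ preserves (A4), so we may and do assume
\begin{equation}\label{norm}
E[(1-\delta)\{U_0-q(X)\}X_1^T]=0.
\end{equation}
The derivative of $G=E(G_n)$ at $\gamma_0$ is the operator $D:\R^d\times\cH\to\cG$ given by
\[
D(c,v)=E\big[\{\delta v(Y)-(1-\delta)e^{X_1^T\phi_0}X_1^Tc\}\,\ell_X\big].
\]
Let $\Pi$ be the orthogonal projection of $\cG$ onto the closure of the range of $D$, and let $\xi_n=\sqrt n\,G_n(\gamma_0)$.

\begin{lemma}\label{lem}
Under (A1)--(A3),
\[
\|\hat\gamma-\gamma_0\|=o_p(1),\qquad \|\sqrt n\,D(\hat\gamma-\gamma_0)+\Pi\xi_n\|=o_p(1).
\]
\end{lemma}

The proof is in Appendix~\ref{app:lem}. The expansion is the one familiar from parametric minimum distance estimation. Here $D$ need not have a bounded inverse, and the solutions of \eqref{R1} and \eqref{R2} take its place.

\begin{theorem}\label{thm:phi}
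Under (A1)--(A3), $\sqrt n(\hat\phi-\phi_0)\to N(0,\Sigma_0)$ in distribution, where $\Sigma_0=\var\{\rho_0\,(\Pi\tilde r)(X)\}$ is positive definite.
\end{theorem}

\begin{theorem}\label{thm:theta}
Under (A1)--(A5), there is a ball around $\theta_0$ in which \eqref{ipw} has exactly one root $\hat\theta$ with probability tending to one. Moreover $\sqrt n(\hat\theta-\theta_0)\to N(0,\Sigma)$ in distribution, where
\[
\Sigma=J^{-1}\var(\psi)(J^{-1})^T,\qquad \psi=\delta U_0/\pi_0-\rho_0\,(\Pi\tilde q)(X).
\]
If $\var(U_0)$ is positive definite, so is $\Sigma$.
\end{theorem}

These theorems are proved in Appendices~\ref{app:lem} and~\ref{app:theta}.

When $Y$ takes finitely many values, the original estimator can be kept. The model is then parametric, and the next result is in essence that of \citet{riddles}. Let $Z$ consist of $X_1$ and the indicators of the values of $Y$, so that $X_1^T\phi+g(Y)=Z^T\beta$ with $\beta=(\phi,g)$.

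\begin{proposition}\label{prop}
Let $Y$ have finite support and $X_1$ be bounded. Assume (C1), (C2), (A5), $K(0)>0$, $h\to0$ and $\sqrt n/M\to0$. Let $f(y\mid x,\delta=1;\eta)$ be correct, with two uniformly bounded derivatives in $\eta$ near $\eta_0$, and let $\hat\eta$ be asymptotically linear. Suppose that
\[
B=E\{\pi_0(1-\pi_0)\,Z\,E(Z^T\mid X,\delta=0)\}
\]
is nonsingular. Then, with probability tending to one, the algorithm of \citet{sm} has exactly one fixed point in some fixed ball around $\beta_0$. For this fixed point and the root of \eqref{ipw} near $\theta_0$, both $\sqrt n(\hat\phi-\phi_0)$ and $\sqrt n(\hat\theta-\theta_0)$ have centred normal limits.
\end{proposition}

The proof is in Appendix~\ref{app:prop}. By contrast, (C4) concerns the complete-data matrix $E\{\pi_0(1-\pi_0)ZZ^T\}$.

\section{Necessity and Examples}\label{sec:nec}

Fix a law $Q$ of $(X,Y)$ with $X_1$ bounded and $Y\in[-1,1]$. Fix an integer $m\ge0$, and let $U=y-\theta$. For $\beta=(\phi,g)$ in the Banach space $\mathbb B=\R^d\times C^m[-1,1]$, define
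\[
P_\beta(dx,dy,\delta)\propto\exp[-(1-\delta)\{x_1^T\phi+g(y)\}]\,Q(dx,dy).
\]
This law satisfies \eqref{model}, and its respondents have law $Q$. An estimator is $\sqrt n$-consistent at $\beta$ if its error is $O_p(n^{-1/2})$ under $P_\beta$. A set is meagre if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meagre subset of $\mathbb B$ is dense.

\begin{theorem}\label{thm:nec}
Take any estimator of $\phi$, possibly randomized and possibly depending on $Q$. The set of $\beta$ at which it is $\sqrt n$-consistent, but \eqref{R1} has no square integrable solution, is meagre. The same holds for $\theta$ and \eqref{R2}.
\end{theorem}

The proof is in Appendix~\ref{app:nec}. For regular estimators, necessary conditions of this kind go back to \citet{vdv}. A standard category argument removes the need for regularity, which matters because the claim of \citet{sm} is pointwise.

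\begin{remark}
If \eqref{R1} and \eqref{R2} have square integrable solutions, adding $\tilde r(x)^T\tilde r(x')+\tilde q(x)^T\tilde q(x')$ to $\ell(x,x')$ gives an admissible kernel for which (A3) and (A4) hold. These two conditions therefore exceed the necessary ones only by requiring that the space chosen by the analyst contain a solution.
\end{remark}

\subsection{Example I: identifiability is not enough}

Let $Q$ have density proportional to $e^{(\kappa x_1+x_2)y}$ on $\{0,1\}\times[0,1]\times[-1,1]$, where $\kappa\in\{0,1\}$. The observed law determines
\[
\pr(\delta=0\mid x)/\pr(\delta=1\mid x)=e^{-\phi x_1}E_Q\{b(Y)\mid x\}.
\]
At $x_1=0$ this gives the Laplace transform of $b$ on an interval, and hence $b$. At $x_1=1$ it then gives $\phi$. So the whole model is identified.

Given $Y=y$ and $\delta=0$, the density of $X$ is proportional to $e^{-\phi x_1+(\kappa x_1+x_2)y}$. Thus \eqref{R2} says that, for almost every $y\in[-1,1]$,
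\[
\sum_{x_1=0}^1e^{-\phi x_1}\int_0^1\{q(x)+\theta\}e^{(\kappa x_1+x_2)y}\,dx_2=(e^y-1)(1+e^{\kappa y-\phi}).
\]
Both sides are entire in $y$, so they agree on the imaginary axis. There the left side tends to zero at infinity, by the Riemann--Lebesgue lemma, while the right side is periodic and not identically zero. Hence \eqref{R2} has no integrable solution at any $\beta$. By Theorem~\ref{thm:nec}, every estimator of $E(Y)$ fails to be $\sqrt n$-consistent outside a meagre set. For $\kappa=0$ this happens even though $\phi$ is just the log odds ratio of the observed pair $(X_1,\delta)$.

For $\kappa=1$ the same failure affects $\phi$. The map $x\mapsto x_1+x_2$ is one-to-one off a null set. By uniqueness of Laplace transforms the first equation in \eqref{R1} forces $r=0$, contradicting the second.

The argument is unchanged if $y$ is replaced by $u(y)=(3y-y^3)/2$ in the density of $Q$, in $g$ and in $U$. With that replacement and $m\ge3$, the verification of (C4) in Appendix~\ref{app:false} applies to this example as well, and (C3) and (C5) are immediate.

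\subsection{Example II: the corrected conditions hold}

Under $Q$, let $X_1$ be Bernoulli$(1/2)$, $Y$ uniform on $[-1,1]$ and $\varepsilon$ standard normal, all independent, and let $X_2=Y+\varepsilon$. Condition (A2) follows from Laplace transforms as above. Given $\delta=0$, the variables $X_1,Y,\varepsilon$ remain independent and $\varepsilon$ keeps its law. So $q=x_2-\theta_0$ solves \eqref{R2}, and a multiple of $x_1-E(X_1\mid\delta=0)$ solves \eqref{R1}. Since $x_1$ is binary, $\tilde q$ and $\tilde r$ are polynomials of degree at most two.

Take $\ell(x,x')=(1+x^Tx')^2+e^{-|x-x'|^2}$ and $k(y,y')=e^{-|y-y'|}$, so that $\cH$ is the Sobolev space $H^1[-1,1]$. Then (A1)--(A5) hold for every Lipschitz $g_0$ and every $\phi_0$ interior to $\Phi$.

\section{Discussion}\label{sec:disc}

The limit theorems of \citet{sm} fail under their stated conditions, and also when identifiability is added. Theorems~\ref{thm:phi} and~\ref{thm:theta} recover asymptotic normality in the same model and with the same equation for $\theta$, but they are not the original theorems. They assume more, they estimate $(\phi,g)$ differently, and their variances differ from those originally stated. We make no claim of efficiency. For continuous $Y$, we have not determined whether the original algorithm is asymptotically normal under (A1)--(A5).

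\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:false}}\label{app:false}

\textit{Step 1: construction.} Let $\nu$ be the uniform law on $\{-1,0,1\}$ or on $[-1,1]$. Either choice gives a counterexample; discrete outcomes are allowed in Remark~3 of \citet{sm}. Put $u(y)=(3y-y^3)/2$, which is odd and strictly increasing on $[-1,1]$ with $|u|\le1$, and put $\sigma^2=\int u^2d\nu$.

Let $X_1$ and $\delta$ be Bernoulli$(1/2)$ and $X_2$ be uniform on $[0,1]$, all independent. With respect to $\nu$, define
\begin{align*}
f(y\mid x,\delta=1)&=1+\eta_1x_1u(y)+\eta_2x_2\{u(y)^2-\sigma^2\}, &&\eta_1=\eta_2=1/4,\\
f_t(y\mid x,\delta=0)&=e^{-\phi_tx_1}\{1+tu(y)\}f(y\mid x,\delta=1), &&\phi_t=\log(1+t\sigma^2/4).
\end{align*}
The first function is a density and is at least $1/2$. Since $u$ is odd,
\[
E\{1+tu(Y)\mid x,\delta=1\}=1+t\sigma^2x_1/4=e^{\phi_tx_1},
\]
so the second is a density too. By Bayes' rule, \eqref{model} holds with $\phi=\phi_t$ and $g=-\log(1+tu)$. Only the law of the missing outcomes involves $t$, which proves (b).

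The parameter $\phi_t$ is strictly increasing in $t$. So is
\[
E_t(Y\mid x,\delta=0)=E(Y\mid x,\delta=1)+\frac{t}{1+t\sigma^2x_1/4}\,\mathrm{cov}\{Y,u(Y)\mid x,\delta=1\},
\]
because the covariance is positive. This proves (c). The density of $Y$ given $X$ is $f(y\mid x,\delta=1)$ times a positive function of $(x_1,y)$, so it depends on $x_2$.

\textit{Step 2: the conditions.} We have shown (C1), and (C2) restricts only $K$. The score for $\eta$ is $(x_1u,\,x_2(u^2-\sigma^2))^T/f$. It is smooth, bounded and centred among respondents, and its components are linearly independent. This gives (C3). Condition (C5) holds because $Y$ and the log odds are bounded.

Condition (C4) consists of Assumptions 1--4 in Appendix~C of \citet{sm}. The first three ask, in the complete-data logistic model, for identifiability of $\phi$, positive marginal information and moment bounds on derivatives of the log likelihood. The expectations there must average over $X_1$, since at a single value of $x_1$ no logistic model satisfies them. They hold on compact parameter sets because $X_1$ is binary and $p(y)=E(X_1\mid Y=y)$ is bounded away from $0$ and $1$.

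Assumption 4 refers to Conditions NP of \citet{sw}. These are met if the complete-data smoother $\hat g_\phi$ and its first two $\phi$-derivatives converge uniformly to those of a least favourable curve at rate $o_p(n^{-1/4})$, and their $y$-derivatives converge at some polynomial rate. Here $\hat g_\phi(y)$ is the root $z$ of
\[
\{1-\hat p(y)\}\pi(z)+\hat p(y)\pi(z+\phi)=\hat\mu(y),
\]
where $\hat p$ and $\hat\mu$ are the Nadaraya--Watson estimates of $p$ and of $\mu(y)=E(\delta\mid Y=y)$. The root is a smooth function of $(\phi,\hat p,\hat\mu)$. Substituting $(p,\mu)$ gives a curve through the true $g$, whose $\phi$-derivative there is
\[
-E\{\pi_0(1-\pi_0)X_1\mid Y=y\}\big/E\{\pi_0(1-\pi_0)\mid Y=y\}.
\]
This is the least favourable direction, so only the rates for $\hat p$ and $\hat\mu$ remain.

In the three-point case, with $K(0)>0$ and $h<1$, these estimates are cell proportions with error $O_p(n^{-1/2})$. Values of $g$ between the three points play no role and may be interpolated quadratically.

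In the continuous case take a smooth nonnegative $K$ and $h=n^{-1/5}$. The density of $Y$ is smooth and positive. The functions $p$ and $\mu$ are smooth functions of $u$, so their slopes vanish at $\pm1$. The biases are therefore $O(h^2)$ for the estimates and $O(h)$ for their derivatives, up to the endpoints. The standard uniform bounds on the stochastic errors are $O_p[\{\log n/(nh)\}^{1/2}]$ and $O_p[\{\log n/(nh^3)\}^{1/2}]$ \citep{hansen}. The resulting rates, $n^{-2/5}\sqrt{\log n}$ and $n^{-1/5}\sqrt{\log n}$, suffice. \eop

\section{Proof of Lemma \ref{lem} and Theorem \ref{thm:phi}}\label{app:lem}

The residual is a linear function of $b$ plus a smooth function of $\phi$, and $G(\gamma_0)=0$. Hence, uniformly on $\Phi\times\cH$,
\begin{equation}\label{lin}
G(\gamma)=D(\gamma-\gamma_0)+O(|\phi-\phi_0|^2).
\end{equation}
For $\tilde f\in\cG$, the reproducing property and \eqref{tilt} give
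\begin{equation}\label{adj}
\ip{\tilde f}{D(c,v)}=E\big[(1-\delta)f(X)\{v(Y)/b_0(Y)-X_1^Tc\}\big].
\end{equation}
In particular, by \eqref{R1},
\begin{equation}\label{adjr}
\ip{\tilde r}{D(c,v)}=-c.
\end{equation}

\textit{Step 1: reduction to a deterministic statement.} Let $\mathcal F$ be the reproducing kernel Hilbert space of $\exp(s^Tt)$ on $\R^d$, and let $e_s=\exp(s^T\cdot)$. The map $s\mapsto e_s$ is continuous, and $\ip{e_s}{e_t}=\exp(s^Tt)$. In $\cH\oplus\mathcal F$ put
\[
z(\gamma)=(b,e_\phi),\qquad V=(\delta k_Y,\,-(1-\delta)e_{X_1}).
\]
Then $V$ is bounded and $\rho(\gamma)=\ip{V}{z(\gamma)}$. The random operator $A:z\mapsto\ip Vz\ell_X$ has square integrable Hilbert--Schmidt norm, and $G(\gamma)=E(A)z(\gamma)$. With $W_n=\sqrt n\{\Pn A-E(A)\}$,
\[
L_n(\gamma)=\|\sqrt n\,G(\gamma)+W_nz(\gamma)\|^2+\|b\|^2,\qquad \xi_n=W_nz(\gamma_0).
\]
In a separable Hilbert space, normalized sums of independent, identically distributed, centred and square integrable elements converge in law. So for each $\epsilon>0$ some compact set of Hilbert--Schmidt operators contains $W_n$ with probability at least $1-\epsilon$, for every $n$.

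It is enough to show that the two norms in the lemma tend to zero uniformly over $W_n$ in this set and over all minimizers $\hat\gamma$. By passing to subsequences, we may therefore take $W_n$ to be deterministic and to converge in norm to a compact operator $W$. Then $\xi_n\to\xi:=Wz(\gamma_0)$.

\textit{Step 2: an upper bound.} For fixed $(c,v)$, the point $\gamma_0+(c,v)/\sqrt n$ lies in $\Phi\times\cH$ for large $n$. By \eqref{lin}, the value of $L_n$ there tends to $\|D(c,v)+\xi\|^2+\|b_0\|^2$. Taking the infimum over $(c,v)$ gives
\begin{equation}\label{upper}
\limsup_n L_n(\hat\gamma)\le\|\xi-\Pi\xi\|^2+\|b_0\|^2.
\end{equation}
Thus $\hat b$ is bounded, and hence so are $z(\hat\gamma)$ and $\sqrt n\,G(\hat\gamma)$.

\textit{Step 3: weak convergence.} Every subsequence has a further one along which $\hat\phi\to\phi^*$ and $\hat b\to b^*$ weakly. Then $z(\hat\gamma)\to z(\gamma^*)$ weakly, so $G(\gamma^*)=0$. This says that $E\{\rho(\gamma^*)f(X)\}=0$ for all $f\in\cG$. Density of $\cG$ and (A2) give $\gamma^*=\gamma_0$. Therefore $\hat\phi\to\phi_0$ and $\hat b\to b_0$ weakly. Since $W$ is compact, $W_nz(\hat\gamma)\to\xi$ in norm.

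Pairing \eqref{lin} with $\tilde r$ and using \eqref{adjr}, we find
\[
|\hat\phi-\phi_0|=O(n^{-1/2})+O(|\hat\phi-\phi_0|^2).
\]
So $\hat\phi-\phi_0=O(n^{-1/2})$. By \eqref{lin} again, $\Delta_n:=\sqrt n\,D(\hat\gamma-\gamma_0)$ equals $\sqrt n\,G(\hat\gamma)+o(1)$ and is bounded.

\textit{Step 4: Pythagoras.} The vector $\Delta_n$ lies in the range of $\Pi$, and $\ip{\hat b-b_0}{b_0}\to0$. Hence
\begin{align*}
L_n(\hat\gamma)&=\|\Delta_n+\xi\|^2+\|\hat b\|^2+o(1)\\
&=\|\Delta_n+\Pi\xi\|^2+\|\hat b-b_0\|^2+\|\xi-\Pi\xi\|^2+\|b_0\|^2+o(1).
\end{align*}
By \eqref{upper}, the first two terms tend to zero. This proves Lemma~\ref{lem}.

\medskip
For Theorem~\ref{thm:phi}, combine \eqref{adjr} with the lemma:
\[
\sqrt n(\hat\phi-\phi_0)=-\ip{\tilde r}{\Delta_n}=\ip{\Pi\tilde r}{\xi_n}+o_p(1)=\sqrt n\,\Pn\{\rho_0\,(\Pi\tilde r)(X)\}+o_p(1).
\]
The summands are centred and square integrable, so the central limit theorem applies. Suppose $a^T\Sigma_0a=0$. Since $\rho_0$ never vanishes, $a^T(\Pi\tilde r)(X)=0$ almost surely. Then $0=\ip{a^T\Pi\tilde r}{D(a,0)}=-|a|^2$, so $a=0$. \eop

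\section{Proof of Theorem \ref{thm:theta}}\label{app:theta}

\textit{Step 1: expansion at $\theta_0$.} Uniformly in $(x_1,y)$,
\[
e^{-x_1^T\hat\phi}\hat b-e^{-x_1^T\phi_0}b_0=e^{-x_1^T\phi_0}\{\hat b-b_0-b_0x_1^T(\hat\phi-\phi_0)\}+O(|\hat\phi-\phi_0|\,\|\hat\gamma-\gamma_0\|).
\]
The remainder is $o_p(n^{-1/2})$ by Lemma~\ref{lem} and Theorem~\ref{thm:phi}. For each component of $U_0$, define the square integrable element
\[
\zeta=\delta U_0e^{-X_1^T\phi_0}\,(-b_0(Y)X_1,\;k_Y)
\]
of $\R^d\times\cH$. Then
\[
\Psi_n(\theta_0)=\Pn(\delta U_0/\pi_0)+\ip{\Pn\zeta}{\hat\gamma-\gamma_0}+o_p(n^{-1/2}).
\]
We have $E\|\Pn\zeta-E\zeta\|^2=O(1/n)$ and $\|\hat\gamma-\gamma_0\|=o_p(1)$, so $\Pn\zeta$ may be replaced by $E\zeta$. By \eqref{tilt}, followed by \eqref{R2}, \eqref{norm} and \eqref{adj},
\[
\ip{E\zeta}{(c,v)}=E\big[(1-\delta)U_0\{v(Y)/b_0(Y)-X_1^Tc\}\big]=\ip{\tilde q}{D(c,v)}.
\]
Lemma~\ref{lem} now gives $\sqrt n\,\Psi_n(\theta_0)=\sqrt n\,\Pn\psi+o_p(1)$.

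\textit{Step 2: the root.} The weights in \eqref{ipw} converge uniformly to $\delta/\pi_0$. By (A5) and the uniform law of large numbers, $\partial\Psi_n/\partial\theta^T$ converges in probability, uniformly near $\theta_0$, to a continuous matrix function equal to $J$ at $\theta_0$. So on a small closed ball around $\theta_0$, with probability tending to one, the map $\theta\mapsto\theta-J^{-1}\Psi_n(\theta)$ has Lipschitz constant at most $1/2$. It moves $\theta_0$ by $O_p(n^{-1/2})$. It therefore has a unique fixed point $\hat\theta$ in the ball, and $\hat\theta-\theta_0=O_p(n^{-1/2})$. The mean value theorem yields
\[
\sqrt n(\hat\theta-\theta_0)=-J^{-1}\sqrt n\,\Pn\psi+o_p(1).
\]
Finally $E(\psi\mid X,Y)=U_0$, so $\psi$ is centred and $\var(\psi)\ge\var(U_0)$. \eop

\section{Proof of Proposition \ref{prop}}\label{app:prop}

Once $h$ is smaller than the gaps between the values of $Y$, the kernel selects single values. The profile likelihood equations are then the logistic score equations for the regressor $Z$. Let $\hat f_i$ be the empirical law of the $M$ draws for unit $i$. The fixed points are the roots of $S_n(\beta)=n^{-1}\sum_iS_i(\beta,\hat f_i)$, where
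\[
S(\beta,f)=\delta\{1-\pi(Z^T\beta)\}Z-(1-\delta)\frac{E_f[\{1-\pi(Z^T\beta)\}Z]}{E_f(e^{-Z^T\beta})}.
\]
Here $E_f$ averages over $y\sim f$ with $x$ fixed, and we used $e^{-z}\pi(z)=1-\pi(z)$. The derivatives of $S$ in $(\beta,f)$ of each order are bounded for bounded $\beta$.

Write $f_\eta=f(\cdot\mid X,\delta=1;\eta)$ and $\omega_\beta=E(e^{-Z^T\beta}\mid X,\delta=1)$. The odds of nonresponse given $X$ are $\omega_{\beta_0}$, so
\[
E\{S(\beta,f_{\eta_0})\}=E\big[\delta\{1-\pi(Z^T\beta)\}Z\,(1-\omega_{\beta_0}/\omega_\beta)\big].
\]
This function vanishes at $\beta_0$, and its Jacobian there is $-B$.

Given the data, the $\hat f_i$ are independent, with means $f_{\hat\eta}$ and variances $O(1/M)$. By a second-order Taylor expansion, replacing them by their means changes $S_n(\beta_0)$ by $O_p\{(nM)^{-1/2}+M^{-1}\}=o_p(n^{-1/2})$. A further expansion in $\eta$ shows that $S_n(\beta_0)$ is asymptotically linear. By the bounds on the derivatives and the uniform law of large numbers, the Jacobian of $S_n$ converges uniformly near $\beta_0$ to that of $E\{S(\beta,f_{\eta_0})\}$.

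The contraction argument in Step~2 of Appendix~\ref{app:theta} now gives a locally unique, asymptotically linear root $\hat\beta$. Expanding the weights of \eqref{ipw} in $\beta$ shows that $\Psi_n(\theta_0)$ is asymptotically linear. The same contraction argument then applies to $\hat\theta$. \eop

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

Let $\tau(\beta)$ be either $\theta$ or a coordinate of $\phi$, and let $\hat\tau_n$ be its estimator.

\textit{Step 1: category.} For $j\ge1$ put
\[
F_j=\{\beta:\ P_\beta(\sqrt n\,|\hat\tau_n-\tau(\beta)|>j)\le1/4\text{ for all }n\ge j\}.
\]
The function $\tau$ is continuous, and $\beta\mapsto P_\beta$ is continuous in total variation. By Fatou's lemma each $F_j$ is closed, so its boundary is nowhere dense. Every point of $\sqrt n$-consistency lies in some $F_j$. It is therefore enough to solve the relevant equation when $\beta$ is interior to some $F_j$. Expectations below are under this $P_\beta$.

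\textit{Step 2: two-point comparison.} For $(c,v)\in\mathbb B$ let $a=X_1^Tc+v(Y)$ and $s=(1-\delta)E(a\mid X,\delta=0)$. The derivative $\dot\tau(c,v)$ of $\tau$ in this direction is a coordinate of $c$ in the case of $\phi$, and is $-E\{(1-\delta)U_0a\}$ in the case of $\theta$. The likelihood ratio of one observation under $\beta+t(c,v)$, relative to $\beta$, is
\[
\frac{E(e^{-t(1-\delta)a}\mid X,\delta,\delta Y)}{E(e^{-t(1-\delta)a})}=1-t(s-Es)+O(t^2)
\]
uniformly. It has mean one and second moment $1+t^2\var(s)+O(t^3)$.

Let $\beta_n=\beta+(c,v)/\sqrt n$, and suppose $E(s^2)\le1/2$. By the Cauchy--Schwarz inequality, the total variation distance between the laws of the sample under $\beta_n$ and $\beta$ is at most $\frac12(e^{1/2}-1)^{1/2}+o(1)$. For large $n$ this is less than $1/2$, and $\beta_n\in F_j$. The events
\[
\{\sqrt n|\hat\tau_n-\tau(\beta)|\le j\},\qquad\{\sqrt n|\hat\tau_n-\tau(\beta_n)|\le j\}
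\]
then have $P_\beta$-probabilities at least $3/4$ and more than $1/4$, so they intersect. Hence $\sqrt n|\tau(\beta_n)-\tau(\beta)|\le2j$, and $|\dot\tau(c,v)|\le2j$. By homogeneity, in every direction,
\[
|\dot\tau(c,v)|\le2\sqrt2\,j\,\{E(s^2)\}^{1/2}.
\]

\textit{Step 3: representation.} Thus $\dot\tau$ is a bounded linear functional of $s$. The Riesz theorem gives a function $f$ with $E\{(1-\delta)f(X)^2\}<\infty$ and
\[
\dot\tau(c,v)=E\{f(X)s\}=E\big[(1-\delta)f(X)\{X_1^Tc+v(Y)\}\big]\quad\text{for all }(c,v)\in\mathbb B.
\]
Since $\pr(\delta=0\mid X)$ is bounded below, $f(X)$ is square integrable. The functions $v$ include the polynomials, which are dense in $C[-1,1]$. For the coordinates of $\phi$, taking first $c=0$ and then $v=0$ shows that the corresponding functions $f$ form a solution of \eqref{R1}. For $\theta$, taking $c=0$ shows that $q=-f$ solves \eqref{R2}. \eop

\end{document}
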